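# The price of input independence for quantum transducers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among classical models whose memory is a function of the past, the ε-transducer is the simplest for every input process at once. Quantum models can store less, and the known exact constructions also ignore the input statistics. Here we determine how close a single exact model can come to the quantum optimum on all stationary inputs, with memory measured by von Neumann entropy. When the $n$ causal states are determined by the last input-output pair, an excess of $\frac12\log n+O(\log\log n)$ is always achievable, and the constant $\frac12$ is best possible. For general processes, with exponentially large input alphabets allowed, the unavoidable excess reaches $\log n-O(\log\log n)$. This essentially matches the guarantee of the classical ε-transducer. The lower bounds cover mixed, history-dependent and infinite-dimensional memories. They use i.i.d. inputs and one non-ergodic mixture of them. For models with one memory state per causal state, i.i.d. inputs suffice.

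---

A model of an input-output process must respond correctly to any input, but the amount it stores depends on which inputs are common. Classically, the designer can ignore this. The ε-transducer minimizes memory whatever the input statistics turn out to be [1].

Thompson, Garner, Vedral and Gu showed that quantum transducers can store less [2], and Elliott et al. gave a better construction [3]. Both recipes assign one model to a process and then evaluate it on each input. How far can recipes of this kind be improved? Is there a quantum model that is optimal, or nearly so, on all inputs?

Earlier work gives reasons for doubt. The overlaps of quantum memory states cannot always attain their fidelity bounds simultaneously [3]. For processes without input, Loomis and Crutchfield showed that no pure-state model need minimize all Rényi entropies at once [4]. Classical and quantum complexities can rank two inputs in opposite orders [5], and approximate compression of a quantum agent depends on the reference input chosen [6]. None of these works bounds the memory that an exact model loses by having to serve every input.

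Here we determine the worst-case loss up to terms of order $\log\log n$. For processes that remember only their last step, one model can always stay within about half of the $\log n$ bits available, and no better guarantee is possible. For general processes, almost the whole quantum advantage can be lost. These limits apply to every input-independent construction, whatever its computational cost.

## Framework

We use the setting of [1, 2]. A process receives inputs $x$ and emits outputs $y$, both from finite alphabets. Two pasts belong to the same causal state if they induce the same future input-output behaviour. We write $\mathcal S$ for the set of causal states, $n=|\mathcal S|$, and $\varepsilon(\overleftarrow z)$ for the causal state of the past $\overleftarrow z$. In state $s$, input $x$ yields output $y$ with probability $P(y|s,x)$.

A stationary input process $X$ induces a distribution $p_X$ on $\mathcal S$, and the ε-transducer stores $C_X=H(p_X)$. The input is *non-pathological* if $p_X$ has full support. A process has *order one* if its causal state is a function of the last input-output pair, as for the actively perturbed coin of [2]. Logarithms are base 2.

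**Quantum Models.** We use the general definition in [2]. A model $\mathcal Q$ has a measurable encoding $\aleph$ of pasts into density operators on a separable Hilbert space. For each input $x$ it has an instrument $\{\mathcal M_{y|x}\}_y$ satisfying

$$
\mathcal M_{y|x}\big(\aleph(\overleftarrow z)\big)=P\big(y|\varepsilon(\overleftarrow z),x\big)\,\aleph(\overleftarrow z\,xy).
$$

Its cost on $X$ is $Q_X[\mathcal Q]=S(\rho_X)$, where $\rho_X=\mathbb E\,\aleph(\overleftarrow z)$ and $S$ is the von Neumann entropy.

We call a model *standard* if it has one pure memory state for each causal state. The ε-transducer and the constructions of [2, 3] are standard. We do not assume that standard models are optimal.

**Regret.** Let $Q_X^*=\inf_{\mathcal Q}Q_X[\mathcal Q]$. Models in this infimum may be tailored to $X$, but they must remain exact on every input sequence. By analogy with minimax redundancy in source coding [7], define the *regret*

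$$
\mathcal R[\mathcal Q]=\sup_X\big(Q_X[\mathcal Q]-Q_X^*\big),
$$

where $X$ ranges over stationary inputs. The ε-transducer has regret at most $\log n$.

Universal quantum compression [8] does not remove regret. It compresses given signal states to their entropy without knowing their distribution, whereas here the signal states themselves must be chosen.

**Examples.** Each of our two examples comes with i.i.d. inputs $X_B$ indexed by a list $B$. We write $\bar X$ for the stationary input that draws $B$ uniformly once and then runs $X_B$ forever. All these inputs are non-pathological.

*The exclusion process.* Let $q$ be a large prime, $r=\lceil\log q\rceil$ and $L=r^3$. The state is a point $s$ of the affine plane $\mathbb F_q^2$. Order the $q$ lines of each direction cyclically. A *test* $T=(\ell_1,\dots,\ell_L)$ is a run of $L$ consecutive parallel lines. On input $(T,s')$, the process outputs a uniformly random $y\in\{1,\dots,L\}$ with $s\notin\ell_y$, and moves to $s'$.

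Any two points are separated by some line, so there are $n=q^2$ causal states. The process has order one and alphabets of polynomial size. Its task is in the spirit of the exclusion game [9].

For a list of points $B=(b_1,\dots,b_q)$, the input $X_B$ draws $T$ uniformly. Independently, it takes $s'$ to be a uniform entry of $B$ with probability $1-1/q$, and a uniform point otherwise. We call $B$ *scattered* if no line contains more than $r$ of its entries, counted with multiplicity.

*The lookup process.* Let $m$ be large, $r=\lceil\log m\rceil$ and $v=r^2$. The state is a pair $(a,c)$ of an address $a\in[m]$ and a value $c\in[v]$. There are two kinds of input.

- A *write* presents a table $f:[m]\to[v]$. The output is blank, and the state becomes $(a,f(a))$.
- A *read* presents $(b,a',c')$. The output is $c$ if $b=a$, and uniform on $[v]$ otherwise. The state becomes $(a',c')$.

A past containing no read has address 1 by convention. Reads separate all pairs, so $n=mv$. The input alphabet is exponentially large.

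For a list of tables $B=(f_1,\dots,f_k)$, the input $X_B$ is a uniformly random read with probability $\frac12$, and otherwise writes a uniform entry of $B$. The address is then uniform, so $C_{X_B}\ge\log m$.

## Results

For order-one processes, the classical guarantee of $\log n$ can always be cut roughly in half.

**Theorem 1.** *Every order-one process with $n$ causal states has a model $\mathcal Q$, with one possibly mixed memory state per causal state, such that*

$$
\mathcal R[\mathcal Q]\le\tfrac12\log n+\tfrac12\log(1+\ln n)+1 .
$$

The model compresses a maximal disjoint collection of highly compressible sets of causal states, and stores the remaining states classically. The exclusion process shows that this is essentially the best general guarantee.

**Theorem 2.** *For all sufficiently large primes $q$, the exclusion process has the following properties.*

*(a) At least half of all lists are scattered. For each scattered $B$ we have $C_{X_B}=\frac12\log n\pm O(\log\log n)$, and some standard model has $Q_{X_B}=O(1/\log n)$.*

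*(b) With $B$ uniform, every model satisfies*

$$
Q_{\bar X}+2L+1\;\ge\;q\;\mathbb E_B\,2^{-Q_{X_B}} .
$$

*(c) Every model has regret at least $\frac12\log n-3\log\log n-O(1)$.*

Part (b) is an exponential trade-off. A model storing at most $\log q-\Delta$ bits on every scattered $X_B$ must store at least $2^{\Delta-1}-2L-1$ bits on $\bar X$. Saving a fixed fraction of the classical memory on each of these inputs therefore costs $n^{\Omega(1)}$ bits on their mixture, where the ε-transducer needs only $\log n$. The reason is that a memory which compresses the points of $B$ must also hold a description of many of them.

Without the order-one assumption, even the factor $\frac12$ is lost.

**Theorem 3.** *For all sufficiently large $m$, the lookup process has the following properties.*

*(a) A pure-state, history-dependent model has $Q_{X_B}\le\log k+O(\log\log n)$ for every list $B$ of any length $k$.*

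*(b) For each $k$, with $B$ uniform among lists of length $k$, every model satisfies*

$$
Q_{\bar X}>k/r^4\qquad\text{or}\qquad\mathbb E_B\,Q_{X_B}\ge\log(m/k)-6 .
$$

*(c) Every model has regret at least $\log n-O(\log\log n)$.*

Here a model can either keep the address and look up each table at once, or keep the table and only a fingerprint of the address. The second option is cheap when few tables occur and very expensive when many do. Part (b) rules out any model that combines the benefits of the two.

**Choice of Inputs.** The mixture $\bar X$ is not ergodic. We use it because an unrestricted encoding can read the law of an ergodic input from the infinite past. For more conventional encodings it can be replaced.

**Proposition 4.** *The bounds in Theorems 2(c) and 3(c) remain valid when the supremum defining regret is restricted to*

*(i) non-pathological i.i.d. inputs, if $\aleph$ depends only on the causal state;*

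*(ii) non-pathological ergodic inputs, if $\aleph$ is continuous at almost every past generated by each $X_B$.*

Continuity refers to the product topology on pasts and the trace norm on states.

**Relation to Step-wise Inefficiency.** The exclusion process is step-wise inefficient in the sense of [2]. The lookup process is not: a write never merges different addresses, and a suitable read separates different values at the same address. Theorem 3(a) therefore conflicts with the claim in [2] that step-wise inefficiency is necessary for quantum advantage. The argument there assumes that inputs which keep two causal states from merging eventually reveal which one was present. Repeated writes do not reveal this. None of our proofs uses that claim.

**Future Directions.** We do not know whether Theorem 3(c) holds with small alphabets, or when the tailored competitors must be standard. Approximate simulation also needs separate treatment. The exclusion process, for example, can be imitated without memory at total variation error $1/L$ per step.

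## Discussion

The ε-transducer lets one speak of the simplest classical model of a process without naming its environment. Our results show that there is in general no quantum counterpart, even approximately. A process can be almost free to simulate in each of many environments, while every fixed model is far from optimal in one of them or in their mixture. A general construction that approaches the quantum optimum must therefore take the input statistics as part of its data.

## Methods

**Definitions and Tools.** We write $h$ for the binary entropy, $D$ for relative entropy and $I$ for mutual information. We use the standard entropy inequalities and the lower semicontinuity of $S$, which hold on separable Hilbert spaces [10].

For a binary experiment with success probabilities $\alpha$ and $\beta$, Gibbs' inequality gives

$$
D(\alpha\|\beta)\ge\alpha\log t-\log\big(1+(t-1)\beta\big)\qquad(t\ge1).\tag{1}
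$$

Both lower bounds use the following variant of Nayak's random access bound [11].

**Lemma 5.** *Let $V=(V_1,\dots,V_N)$ have independent components with finite ranges. Let $\omega_V$ be states of a system $M$ whose average $\omega$ has finite entropy. For any operators $0\le F_{j,c}\le\mathbb 1$, put*

$$
\alpha_j=\mathbb E\operatorname{Tr}F_{j,V_j}\omega_V,\qquad\beta_j=\mathbb E\operatorname{Tr}F_{j,V_j}\omega .
$$

*Then $\sum_j(\alpha_j-2\beta_j)\le I(V;M)\le S(\omega)$.*

*Proof.* Independence and the chain rule give $I(V;M)\ge\sum_jI(V_j;M)$. Apply the test $\sum_c|c\rangle\langle c|\otimes F_{j,c}$ to the joint state of $V_jM$ and to the product of its marginals. Data processing and (1) with $t=2$ give

$$
I(V_j;M)\ge\alpha_j-\log(1+\beta_j)\ge\alpha_j-2\beta_j .
$$

The last inequality of the lemma holds because $V$ is classical. ∎

We also use Douglas' factorization lemma [12]: if $0\le Y\le Z$ are bounded operators, there is a contraction $G$ with $GZ^{1/2}=Y^{1/2}$.

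**Proof of Theorem 1.** A *code* on a set $U\subseteq\mathcal S$ consists of states $(\rho_s)_{s\in U}$, POVMs $\{E_{y|x}\}_y$ with $\operatorname{Tr}E_{y|x}\rho_s=P(y|s,x)$, and an operator $\sigma\ge0$ of trace at most 1. Its *lengths* are $\kappa_s=-\operatorname{Tr}\rho_s\log\sigma\ge0$. A code restricts to a code on any subset.

For an order-one process, such states and POVMs on all of $\mathcal S$ define a model. It measures, discards its memory, and prepares the state determined by $(x,y)$. Conversely, any model and any input $X$ define a code on the support of $p_X$, by taking $\rho_s=\mathbb E[\aleph\,|\,s]$ and $\sigma=\rho_X$. This code has $\sum_sp_X(s)\kappa_s=Q_X$.

Let $H_n=\sum_{j\le n}1/j\le1+\ln n$ and $\tau=\frac12\log(nH_n)$. Call a nonempty set $U$ *light* if it has a code with all lengths at most $\tau-\log(n/|U|)$. Choose a maximal family of disjoint light sets $U_i$, and let $W$ be the set of remaining states.

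Take the direct sum of the codes on the $U_i$, with $\sigma=\bigoplus_i(|U_i|/n)\sigma_i$. All its lengths are at most $\tau$. Add a one-dimensional summand for each state of $W$. This defines the model $\mathcal Q$.

Fix $X$, and put $w=p_X(W)$ and $p'=p_X(\cdot\,|\,W)$. Terms involving $p'$ are omitted if $w=0$. Since $S(\rho)\le-\operatorname{Tr}\rho\log\sigma$ for every state $\rho$,

$$
Q_X[\mathcal Q]\le h(w)+(1-w)\tau+wH(p').\tag{2}
$$

Now take any competitor $\mathcal Q'$ and the code it defines on input $X$. Sort the lengths of the states in $W\cap\operatorname{supp}p_X$ as $\kappa_{(1)}\le\kappa_{(2)}\le\cdots$. By maximality, the first $j$ of these states do not form a light set, so $\kappa_{(j)}>\tau-\log(n/j)$. Hence

$$
\sum_j2^{-\kappa_{(j)}}\le2^{-\tau}nH_n=2^{\tau}.
$$

Gibbs' inequality gives $\sum_sp'(s)\kappa_s\ge H(p')-\tau$. All other lengths are nonnegative, so $Q_X[\mathcal Q']\ge w\big(H(p')-\tau\big)$. Subtracting this from (2) leaves at most $1+\tau$. ∎

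**Proof of Theorem 2.** We show **A.** that scattered lists have cheap models, **B.** that the supports of the memory states overlap little on average in every model, and **C.** that this implies the trade-off and the regret bound.

*Proof of **A.*** A given line contains more than $r$ entries of a uniform list with probability at most $\binom q{r+1}q^{-(r+1)}\le1/(r+1)!$. There are $q(q+1)$ lines and $q(q+1)/(r+1)!\to0$, so almost all lists are scattered. For scattered $B$, no point has probability above $r/q$ under $X_B$. Thus $\log(q/r)\le C_{X_B}\le\log q+2$.

Fix a scattered $B$, regarded now as a set, and let $\eta=r/(L-2)$. Using orthonormal vectors $|*\rangle$ and $(|s\rangle)_{s\in\mathcal S}$, define

$$
|\psi_s\rangle=\begin{cases}\sqrt{1-\eta}\,|*\rangle+\sqrt\eta\,|s\rangle,&s\in B,\\ |s\rangle,&s\notin B.\end{cases}
$$

Fix a test $T$, and let $|o_s\rangle=\sum_y\sqrt{P(y|s,T)}\,|y\rangle$. The overlap $\langle o_s|o_t\rangle$ equals

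- $1$, if $s$ and $t$ lie on the same line of $T$ or both lie off $T$;
- $\sqrt{(L-1)/L}$, if exactly one of them lies on $T$;
- $(L-2)/(L-1)$, if they lie on different lines of $T$.

Let $N$ be the matrix indexed by $B$ with entries $1/\langle o_s|o_t\rangle$. Let $\mathbf 1_y$ be the indicator vector of $B\cap\ell_y$, and $\mathbf 1_T=\sum_y\mathbf 1_y$. Let $\mathbf u$ have entries $\sqrt{L/(L-1)}$ on the lines of $T$ and $1$ elsewhere. Checking the cases above gives

$$
N=\mathbf u\mathbf u^{\mathsf T}+\frac{\mathbf 1_T\mathbf 1_T^{\mathsf T}}{(L-1)(L-2)}-\frac1{L-2}\sum_y\mathbf 1_y\mathbf 1_y^{\mathsf T}.
$$

The $\mathbf 1_y$ have disjoint supports of size at most $r$, so $N\ge-\eta\mathbb 1$. Hence $(1-\eta)N+\eta\mathbb 1$ is positive semidefinite with unit diagonal. It is therefore the Gram matrix of unit vectors $(|e_s\rangle)_{s\in B}$. For $s\notin B$, choose a unit vector $|e_s\rangle$ orthogonal to all the others.

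Then $\langle\psi_s|\psi_t\rangle=\langle o_s|o_t\rangle\langle e_s|e_t\rangle$ for all $s,t$, so $|\psi_s\rangle\mapsto|o_s\rangle|e_s\rangle$ extends to an isometry. On input $(T,s')$, the model applies this isometry, measures $y$, discards the rest and prepares $|\psi_{s'}\rangle$. This is an exact standard model.

Under $X_B$, its memory has weight at most $\delta=\eta+1/q=O(r^{-2})$ outside $|*\rangle$. Entropy is at most that of the diagonal, so $Q_{X_B}\le h(\delta)+\delta\log n=O(1/r)$. This proves (a).

*Proof of **B.*** Take any model. Let $\Pi_s$ project onto the closed span of the supports of all $\aleph(\overleftarrow z)$ with $\varepsilon(\overleftarrow z)=s$. Let $\bar\Pi=\mathbb E_s\Pi_s$, with $s$ uniform. We claim that

$$
\bar\Pi\le(L/q)\,\mathbb 1.\tag{3}
$$

Let $\{E_{y|T}\}_y$ be the POVM for the input $(T,s')$, with $s'$ fixed arbitrarily. The output $y$ is impossible when $s\in\ell_y$, so $E_{y|T}\Pi_s=0$ for such $s$.

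For any vector $\xi$, put

$$
w=\bar\Pi\xi,\qquad w_\ell=\frac1q\sum_{s\in\ell}\Pi_s\xi,\qquad g_s=\Pi_s\xi-w .
$$

Since $E_{y|T}w_{\ell_y}=0$,

$$
\|w\|^2=\sum_y\langle w-w_{\ell_y}|E_{y|T}|w-w_{\ell_y}\rangle\le\sum_y\|w-w_{\ell_y}\|^2.\tag{4}
$$

Each point lies on $q+1$ lines, two distinct points lie on exactly one, and $\sum_sg_s=0$. Therefore $\sum_\ell\|\sum_{s\in\ell}g_s\|^2=q\sum_s\|g_s\|^2$. For a uniform line $\ell$ this gives

$$
\mathbb E_\ell\|w-w_\ell\|^2=\frac{\mathbb E_s\|g_s\|^2}{q+1}\le\frac{\langle\xi|\bar\Pi|\xi\rangle}{q}.
$$

Each line of a uniform test is uniform. Averaging (4) over $T$ thus yields $\bar\Pi^2\le(L/q)\bar\Pi$, which implies (3).

*Proof of **C.*** We may assume $Q_{\bar X}<\infty$. Write $\rho_B=\rho_{X_B}$, so that $\rho_{\bar X}=\mathbb E_B\rho_B$. Every memory state belonging to causal state $s$ is at most $\Pi_s$. Hence $q\rho_B\le\sum_j\Pi_{b_j}+\mathbb 1$, and

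$$
q\,2^{-S(\rho_B)}\le q\operatorname{Tr}\rho_B^2\le1+\sum_j\operatorname{Tr}\Pi_{b_j}\rho_B .
$$

Apply Lemma 5 with $V=B$, $\omega_B=\rho_B$ and $F_{j,s}=\Pi_s$. By (3), each $\beta_j$ is at most $L/q$. Therefore

$$
\mathbb E_B\sum_j\operatorname{Tr}\Pi_{b_j}\rho_B\le Q_{\bar X}+2L,
$$

which proves (b).

If $Q_{\bar X}>2\log n$, comparison with the ε-transducer shows that the regret exceeds $\log n$. Otherwise, (b) and the abundance of scattered lists give a scattered $B$ with

$$
Q_{X_B}\ge\log q-\log\big(2(2\log n+2L+1)\big)\ge\tfrac12\log n-3\log\log n-O(1).
$$

By (a), $Q^*_{X_B}=O(1/\log n)$. This proves (c). ∎

**Proof of Theorem 3.** We show **A.** that a fingerprint of the address gives a cheap model. For any model with $Q_{\bar X}\le k/r^4$, we then show **B.** that writing a fresh table leaves the memory mostly in a small subspace, **C.** that this subspace can retain few entries of the table, and **D.** that the memory must therefore nearly determine the address.

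Steps C and D follow the strategy of the privacy trade-off of Jain, Radhakrishnan and Sen [13]. That trade-off leaves an unspecified constant in the exponent. We need the constant to be 1, which is why the value alphabet grows with $m$.

*Proof of **A.*** We adapt quantum fingerprints [14] to give exact statistics. Let $d=\lceil4v\ln m\rceil$, and choose $\phi_a\in\{\pm d^{-1/2}\}^d$ independently and uniformly. By Hoeffding's inequality, a given pair has $|\langle\phi_a|\phi_b\rangle|^2>1/v$ with probability at most $2e^{-d/(2v)}\le2m^{-2}$. So we can fix a choice in which no pair does.

In $\mathbb C^d\oplus\mathbb C^m$, define

$$
|\psi_a\rangle=\sqrt{1-1/v}\,|\phi_a\rangle+v^{-1/2}|a\rangle,
$$

$$
F_b=|\psi_b\rangle\langle\psi_b|+\sum_{a\ne b}\big(1-v|\langle\psi_a|\psi_b\rangle|^2\big)|a\rangle\langle a| .
$$

The vectors appearing in $F_b$ are orthonormal and the coefficients lie in $[0,1]$, so $0\le F_b\le\mathbb 1$. The test $F_b$ accepts $|\psi_a\rangle$ with probability 1 if $a=b$, and exactly $1/v$ otherwise.

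The model stores $|\psi_a\rangle|f\rangle$, where the states $|f\rangle$ are orthonormal. After a write, $f$ is the table just written. After a read $(b,a',c')$, it is the constant table $c'$. In both cases the current value is $f(a)$.

A write replaces the second register. On a read, the model measures $f$ and applies the test $F_b$. It outputs $f(b)$ on acceptance and a uniformly random different value on rejection, and then prepares the new state. The output is $f(a)$ if $b=a$ and uniform otherwise, as required.

Under $X_B$, the second register takes at most $k+v$ values. The first has entropy at most $1+\log d+(\log m)/v$. Subadditivity proves (a).

*Proof of **B.*** Fix a model with $Q_{\bar X}\le K$, where $K=k/r^4$. We may assume $k\le m$, since (b) is otherwise trivial. Drive the model by $\bar X$. Let $M$ be its memory, $\rho=\rho_{\bar X}$, and $\rho_a$ the memory state conditioned on the address $A=a$. The address is uniform and independent of $B$, so

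$$
I(A;M)\le I(A;M|B)\le\mathbb E_B\,Q_{X_B}.\tag{5}
$$

Let $\mathcal M_f$ be the channel for writing $f$. Let $E_{c|a}$ be the effect for output $c$ on the read $(a,1,1)$. The state $\rho_a$ is a mixture of memory states with address $a$, so exactness gives

$$
\operatorname{Tr}E_{f(a)|a}\,\mathcal M_f(\rho_a)=1\qquad\text{for all }a,f.\tag{6}
$$

Let $\rho^f=\mathbb E[\rho_{X_B}\,|\,f_j=f]$. This does not depend on $j$, because reordering $B$ leaves $X_B$ unchanged. From now on, averages over $f$ and $a$ are uniform and independent.

Stationarity gives $\rho_{X_B}\ge\frac1{2k}\sum_j\mathcal M_{f_j}(\rho_{X_B})$, and hence $\mathbb E_f\mathcal M_f(\rho^f)\le2\rho$. Independence of the tables gives

$$
\mathbb E_fD(\rho^f\|\rho)=I(f_1;M)\le I(B;M)/k\le r^{-4}.
$$

By Pinsker's inequality, $\mathbb E_f\frac12\|\rho^f-\rho\|_1\le r^{-2}$.

Let $\Pi$ project onto the eigenvectors of $\rho$ with eigenvalue at least $2^{-Kr^2}$. Its rank is at most $2^{Kr^2}$. Since $S(\rho)\le K$, Markov's inequality gives $\operatorname{Tr}(\mathbb 1-\Pi)\rho\le r^{-2}$. Combining these bounds,

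$$
\mathbb E_f\operatorname{Tr}(\mathbb 1-\Pi)\mathcal M_f(\rho)\le3r^{-2}.\tag{7}
$$

Let $\mathcal N_f$ be the channel that applies $\mathcal M_f$, measures $\Pi$, and on failure substitutes a fixed state in the range of $\Pi$. Define

$$
W_a=\mathbb E_f\,\mathcal N_f^\dagger\big(E_{f(a)|a}\big),\qquad0\le W_a\le\mathbb 1 .
$$

If an effect $E$ accepts a state $\sigma$ with certainty, then $E\otimes\mathbb 1$ dominates the projector onto any purification of $\sigma$. It follows that

$$
\operatorname{Tr}E\,\Pi\sigma\Pi\ge(\operatorname{Tr}\Pi\sigma)^2\ge1-2\operatorname{Tr}(\mathbb 1-\Pi)\sigma .
$$

Apply this to $\sigma=\mathcal M_f(\rho_a)$. With (6), (7) and $\mathbb E_a\rho_a=\rho$, we obtain

$$
\mathbb E_a\operatorname{Tr}(\mathbb 1-W_a)\rho_a\le6r^{-2}.\tag{8}
$$

*Proof of **C.*** We claim that any operators $0\le\sigma_a\le\rho$ satisfy

$$
\sum_a\Big(\operatorname{Tr}W_a\sigma_a-\frac2v\operatorname{Tr}\sigma_a\Big)\le2Kr^2.\tag{9}
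$$

Let $\Psi_{RM}$ be the canonical purification of $\rho$. Douglas' lemma gives $\sigma_a=\rho^{1/2}C_a\rho^{1/2}$ with $0\le C_a\le\mathbb 1$. The effect $\Lambda_a=C_a^{\mathsf T}$ on $R$ then satisfies $\operatorname{Tr}_R[(\Lambda_a\otimes\mathbb 1)\Psi]=\sigma_a$.

Encode the table $f$ as $\omega_f=(\mathrm{id}\otimes\mathcal N_f)(\Psi)$. These states share the same marginal on $R$, and their second factor has dimension at most $2^{Kr^2}$. By subadditivity and the Araki–Lieb inequality, each $\omega_f$ and their average have entropy within $Kr^2$ of $S(\rho)$. The encoding therefore carries at most $2Kr^2$ bits of information about $f$.

Apply Lemma 5 with $V_a=f(a)$ and $F_{a,c}=\Lambda_a\otimes E_{c|a}$. Then $\alpha_a=\operatorname{Tr}W_a\sigma_a$. Since $\sum_cE_{c|a}\le\mathbb 1$, we also have $\beta_a\le\frac1v\operatorname{Tr}\sigma_a$. This proves (9).

*Proof of **D.*** Put $\lambda=m/k\ge1$. Let $\Gamma_a$ be the positive part of $\rho_a-\lambda\rho$, and let $\mu_a=1-\operatorname{Tr}\Gamma_a$. We show that $\mu_a$ is small on average, using the smoothing argument of Datta and Renner [15].

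Set $Z_a=\lambda\rho+\Gamma_a$, so that $Z_a\ge\rho_a$ and $Z_a\ge\lambda\rho$. Choose a contraction $G_a$ with $G_aZ_a^{1/2}=(\lambda\rho)^{1/2}$. Then $\tilde\rho_a=G_a\rho_aG_a^\dagger$ has trace at most 1 and satisfies $\tilde\rho_a\le\lambda\rho$. Taking $\sigma_a=\tilde\rho_a/\lambda$ in (9) gives

$$
\mathbb E_a\operatorname{Tr}W_a\tilde\rho_a\le\frac2v+\frac{2\lambda Kr^2}{m}=4r^{-2}.\tag{10}
$$

Let $\bar G_a=(G_a+G_a^\dagger)/2\le\mathbb 1$. Operator monotonicity of the square root gives

$$
1-\operatorname{Tr}\bar G_a\rho_a\le\operatorname{Tr}(\mathbb 1-\bar G_a)Z_a=\operatorname{Tr}Z_a-\operatorname{Tr}(\lambda\rho)^{1/2}Z_a^{1/2}\le\operatorname{Tr}\Gamma_a .
$$

Thus $\mu_a\le|\operatorname{Tr}G_a\rho_a|$. Insert $\mathbb 1=W_a+(\mathbb 1-W_a)$ before $G_a$, and apply the Cauchy–Schwarz inequality to each term:

$$
\mu_a\le\sqrt{\operatorname{Tr}W_a\tilde\rho_a}+\sqrt{\operatorname{Tr}(\mathbb 1-W_a)\rho_a}.
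$$

By (8), (10) and concavity of the square root, $\mathbb E_a\mu_a\le(2+\sqrt6)/r\le5/r$.

The support projector of $\Gamma_a$ accepts $\rho_a$ with probability at least $1-\mu_a$. It accepts $\rho$ with probability at most $1/\lambda$. Data processing and (1) with $t=\lambda$ now give

$$
I(A;M)=\mathbb E_aD(\rho_a\|\rho)\ge(1-5/r)\log\lambda-1\ge\log\lambda-6,
$$

where the last step uses $\log\lambda\le r$. With (5), this proves (b).

For (c), take $k=3r^5$, so that $k/r^4\ge2\log n$ for large $m$. If $Q_{\bar X}>2\log n$, the regret exceeds $\log n$. Otherwise, (b) gives a list with $Q_{X_B}\ge\log n-O(\log\log n)$, while (a) gives $Q^*_{X_B}=O(\log\log n)$. ∎

**Proof of Proposition 4.** Both regret proofs use $\bar X$ as the witnessing input only when $Q_{\bar X}>2\log n$. It suffices to find an input of the required kind satisfying the same strict inequality.

For (i), take the i.i.d. input with the same one-step marginal as $\bar X$. In both examples, these two inputs induce the uniform distribution on causal states. They therefore give the same average memory state.

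For (ii), let $X^{(\gamma)}$ be the stationary input that runs $X_B$ but redraws $B$ uniformly with probability $\gamma>0$ at each step. It is a function of an irreducible finite Markov chain, so it is ergodic. It is also non-pathological.

In either example, the last $t$ input-output pairs depend only on the inputs and random choices in an almost surely finite window. We can therefore couple the pasts generated by $X^{(\gamma)}$ and $\bar X$ so that, for each $t$, their last $t$ pairs agree with probability tending to 1 as $\gamma\to0$. Almost-everywhere continuity and bounded convergence give $\rho_{X^{(\gamma)}}\to\rho_{\bar X}$ in trace norm. By lower semicontinuity of entropy, $Q_{X^{(\gamma)}}>2\log n$ for small $\gamma$. ∎
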